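# The exact trade-off between global and local risks in nonparametric function estimation

Claude

*Autonomous unpublished manuscript*

Cai, Low and Zhao showed that, over a Besov ball whose global and local minimax rates differ, a globally rate-optimal estimator loses a logarithmic factor at most points. The constant in this penalty is determined here. More generally, the smallest maximum pointwise risk compatible with a given bound on the global risk is found up to a factor $1+o(1)$. The lower bound is an integral inequality, which also gives the exact exponent for the size of the set of points that can escape the penalty. It is attained by projecting an arbitrary estimator onto a random band. The projection preserves the exact global minimax risk, so that the best global constant costs no more locally than the best global rate. A second band attains the best local constant when the ball is unknown.

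*Keywords:* Besov class; constrained risk inequality; exact constants; loss adaptation; optimal recovery; Pinsker constant; white noise model

## 1. Introduction

An estimate of a function may be judged by its integrated error or by its error at individual points. Each criterion has a sharp theory of its own. For integrated squared error, Pinsker (1980) found the exact minimax risk over Sobolev balls, and Efromovich and Pinsker (1984) and Zhang (2005) constructed exactly adaptive estimators. For estimation at a point, adaptation carries a logarithmic cost (Lepski 1990; Brown and Low 1996). The constant in that cost was obtained by Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001).

Less is known when one estimator must meet both criteria. Cai (1999) and Cai and Low (2005) give procedures with good global and local rates over many classes; see also the survey by Cai (2012). Cai and Low (2005) further show that, over a Hölder class, superefficiency by a factor $B_n$ at a point inflates the maximum risk there by a power of $\log B_n$.

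The work closest to ours is Cai, Low and Zhao (2007), which shows that the two criteria conflict even over a single Besov ball $B^\alpha_{p,q}(M)$ with $p<\infty$. By their Theorem 1, an estimator with the global minimax rate at one interior function must, along a subsequence, lose a logarithmic factor outside a set of small measure. A wavelet estimator shows that the order of this bound is correct. To our knowledge the constant has remained unknown, and so has the local price of attaining the global minimax risk itself rather than its rate.

We settle both questions for all such balls, including the non-convex ones, and for all finite power losses. As an example, take squared error loss and the periodic functions with $\|f'\|_2\le M$. Every globally rate-optimal estimator has maximum pointwise risk at least
$$(1+o(1))\,M\sqrt{\frac{\log n}{3n}}$$
outside a set of vanishing measure. One estimator attains this bound at every point and also attains Pinsker's constant.

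The lower bound is stated in Section 2 and the matching estimator in Section 3. They are combined in Section 4 to give the trade-off curve. Unknown smoothness is treated in Section 5 and Sobolev balls in Section 6. Section 7 contains the basic inequalities and Section 8 the proofs of the main results.

## 2. A sharp lower bound linking global and pointwise risks

We observe
$$\mathrm dY(t)=f(t)\,\mathrm dt+n^{-1/2}\,\mathrm dW(t),\qquad 0\le t\le1,$$
where $W$ is a standard Brownian motion. Fix $0<p<\infty$, $0<q\le\infty$, $\alpha>1/p$ and an integer $k>\alpha$. Put
$$\nu=\alpha-1/p,\qquad \beta=\frac{\nu}{1+2\nu},\qquad \mu=\min(1,p,q).$$
Lebesgue measure is denoted by $m$.

Let $\Delta_t^kf(x)=\sum_{j=0}^k(-1)^{k-j}\binom kj f(x+jt)$. For a continuous function $f$ on a closed interval $I\subseteq\mathbb R$, let $\omega_I(f,t)$ be the $L^p$ norm of $\Delta^k_tf$ over $\{x: x,\,x+kt\in I\}$, and define
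$$|f|_I=\big\|t^{-\alpha}\omega_I(f,t)\big\|_{L^q((0,\infty),\,\mathrm dt/t)}.$$
The functional $|\cdot|_I^\mu$ is subadditive and increases with $I$. Also, $|f|_{x+hI}=|g|_I$ when $f(x+hy)=h^\nu g(y)$. Write $|f|=|f|_{[0,1]}$. As in Cai, Low and Zhao (2007), the parameter space is
$$\mathcal F=B^\alpha_{p,q}(M)=\{f\in C[0,1]:\|f\|_p+|f|\le M\}.$$

We allow the two losses to have different powers $1\le r,s<\infty$, whereas the earlier paper has $r=s$. The global risk and the maximum local risk are
$$R(\hat f,f)=\mathrm E_f\|\hat f-f\|_s^s,\qquad L(\hat f;x)=\sup_{f\in\mathcal F}\mathrm E_f|\hat f(x)-f(x)|^r.$$
The local minimax risk is of order $n^{-r\beta}$ (Cai 2003). The global minimax risk $R_n=\inf_{\hat f}\sup_{\mathcal F}R(\hat f,f)$ is of order $n^{-s\alpha/(1+2\alpha)}$ if $s<p(1+2\alpha)$. Otherwise it is of order $(\log n/n)^{(1+s\nu)/(1+2\nu)}$, with an additional factor $(\log n)^{(s/2-p/q)_+}$ when $s=p(1+2\alpha)$. See Donoho *et al.* (1995), Delyon and Juditsky (1996) and equation (5) of Cai, Low and Zhao (2007). In all cases,
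$$R_n\ge c\Big(\frac{\log n}{n}\Big)^{(1+s\nu)/(1+2\nu)}\quad\text{and}\quad R_n=n^{-s\beta-\gamma+o(1)},\tag{1}$$
where
$$\gamma=\frac1{1+2\nu}\min\Big\{1,\frac{s}{p(1+2\alpha)}\Big\}\in(0,1).$$

The trade-off is governed by the optimal recovery constant
$$\kappa=\sup\{|g(0)|: g\in C(\mathbb R),\ \|g\|_2\le1,\ |g|_{\mathbb R}\le1\},$$
which is shown in Section 7 to be positive and finite. Define
$$\rho_n(u,M)=\kappa M^{1-2\beta}(2u/n)^\beta,\qquad \rho_n(u)=\rho_n(u,M).$$

Let $f_0$ be an interior function, that is, $\|f_0\|_p+|f_0|<M$. Write $|f|_{<t}$ and $|f|_{>t}$ for $|f|$ with the $L^q$ norm restricted to $(0,t)$ and $(t,\infty)$, and put $e_0=\lim_{t\to0}|f_0|_{<t}$. Thus $e_0=0$ when $q<\infty$. The radius that remains for a narrow perturbation of $f_0$ is
$$M_0=\begin{cases}\{(M-\|f_0\|_p)^q-|f_0|^q\}^{1/q},&q<\infty,\\ \{(M-\|f_0\|_p)^\mu-e_0^\mu\}^{1/\mu},&q=\infty.\end{cases}$$
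Note that $M_0>0$, and that $M_0=M$ for $f_0=0$.

**Theorem 1.** *Let $f_0$ be an interior function and let $\epsilon>0$. There is a constant $u_0$ such that the following holds for every $n$, every estimator $\hat f$, every measurable $\Omega\subseteq[0,1]$ and every measurable $u:\Omega\to[u_0,n/u_0]$. If*
$$L(\hat f;x)\le\rho_n(u(x),M_0)^r\qquad\text{for all }x\in\Omega,$$
*then*
$$R(\hat f,f_0)\ge n^{-s\beta}\int_\Omega e^{-(1+\epsilon)u(x)}\,\mathrm dx.\tag{2}$$

**Corollary 1.** *Suppose that $R(\hat f_n,f_0)\le n^{-s\beta-a+o(1)}$ for some $a>0$. Then, for every $0<t<1$,*
$$m\{x:L(\hat f_n;x)\le\rho_n(ta\log n,M_0)^r\}\le n^{-(1-t)a+o(1)}.\tag{3}$$
*In particular, for every $\epsilon>0$ there is a set $\Omega_0$ with $m(\Omega_0)\ge1-\epsilon$ such that*
$$\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{r\beta}\inf_{x\in\Omega_0}L(\hat f_n;x)\ge\big\{\kappa M_0^{1-2\beta}(2a)^\beta\big\}^r.\tag{4}$$

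Inequality (3) is (2) with $u=ta\log n$. For (4), take $t_i\uparrow1$ and remove the sets in (3) at sample sizes $n_i\uparrow\infty$ for which their measures are below $\epsilon2^{-i}$.

An estimator with the global minimax rate at $f_0$ satisfies the hypothesis with $a=\gamma$. Theorem 1 of Cai, Low and Zhao (2007) states that the left side of (4) is then positive. Section 4 shows that the constant in (4) and the exponent in (3) are the best possible.

**Remark.** Take $u$ to be a large constant in Theorem 1. An estimator with the local minimax rate on a set of positive measure is then seen to have $R(\hat f_n,f_0)\ge cn^{-s\beta}$ for large $n$, at every interior $f_0$. This removes the factor $n^{-o(1)}$ from Theorem 3 of the same paper.

## 3. An estimator attaining the bound

We construct a random interval $\mathcal I(x)$ for each $x$. Given any estimator $\hat f$, let $\hat f^*(x)$ be the point of $\mathcal I(x)$ closest to $\hat f(x)$. This device is in the spirit of the limited translation rules of Efron and Morris (1971). With $\xi(x)=\operatorname{dist}(f(x),\mathcal I(x))$, we have
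$$|\hat f^*(x)-f(x)|\le\max\{|\hat f(x)-f(x)|,\ \xi(x)\}.$$
Consequently,
$$R(\hat f^*,f)\le R(\hat f,f)+\int_0^1\mathrm E_f\,\xi(x)^s\,\mathrm dx.\tag{5}$$

Fix an integer $K\ge k$ and divide an interval $U$ into $N$ equal cells. Let $P$ be the orthogonal projection onto the polynomials on $U$ of degree less than $K$. Let $P+Q$ be the orthogonal projection onto the functions that are such polynomials on each cell. All these functions are extended by zero outside $U$, and $Q$ is a projection of rank $d=K(N-1)$. We write $PY=\sum_i\phi_i\int\phi_i\,\mathrm dY$, where $(\phi_i)$ is an orthonormal basis of the range of $P$, and define $QY$ in the same way.

The pilot estimator $\tilde f(x)$ is $PY(x)$ computed on $U=[(1-w)x,(1-w)x+w]$, where $w=n^{-1/(1+2\nu)}$.

Let $u(x)$ be a prescribed function. At the point $x$, define $\lambda$, $h$ and $\rho$ by $\lambda=\sqrt{2u(x)}$ and
$$Mh^{\nu+1/2}=\lambda/\sqrt n,\qquad \rho=\kappa Mh^\nu,\tag{6}$$
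so that $\rho=\rho_n(u(x))$. Compute $P$ and $Q$ on $U=[x-Th,x+Th]$. If $U\subseteq[0,1]$ and
$$\sqrt n\|QY\|_2\le(1-2\eta)\lambda,\tag{7}$$
let $\mathcal I(x)$ be the smallest interval containing $\tilde f(x)$ and $PY(x)\pm\tau\rho$. Otherwise let $\mathcal I(x)=\{\tilde f(x)\}$. Like the vertical block of Cai and Low (2005), the test (7) pools several scales near $x$.

**Theorem 2.** *Let $0<\epsilon<1$. There are constants $\eta,\tau,T,N,u_0$ and $C$ such that, for every $n\ge e^{u_0}$, every measurable $u:[0,1]\to[u_0,\log n]$ and every estimator $\hat f$,*
$$L(\hat f^*;x)\le\rho_n(u(x))^r\qquad\text{for all }x\in[0,1]\tag{8}$$
*and, for all $f\in\mathcal F$,*
$$R(\hat f^*,f)\le R(\hat f,f)+n^{-s\beta}\int_0^1e^{-(1-\epsilon)u(x)}\,\mathrm dx+C(\log n)^{-s\beta}R_n.\tag{9}$$

The integrals in (2) and (9) differ only in the sign of $\epsilon$. Thus the two theorems identify the global cost of a prescribed local risk function.

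## 4. The trade-off curve

The best local performance under a global constraint is
$$L_n(D)=\inf\Big\{\sup_{0\le x\le1}L(\hat f;x):\ \sup_{f\in\mathcal F}R(\hat f,f)\le D\Big\}.$$

**Theorem 3.** *Suppose that $(\log n)^{s\beta}(D_n/R_n-1)\to\infty$ and $n^{s\beta}D_n\to0$. Then*
$$L_n(D_n)=(1+o(1))\,\big(\kappa M^{1-2\beta}\big)^r\Big(\frac2n\log\frac1{n^{s\beta}D_n}\Big)^{r\beta}.\tag{10}$$
*In particular, there are estimators $\hat f_n$ such that*
$$\sup_{f\in\mathcal F}R(\hat f_n,f)=(1+o(1))R_n,\qquad \sup_{0\le x\le1}L(\hat f_n;x)=(1+o(1))\rho_n(\gamma\log n)^r.\tag{11}$$

By Corollary 1, the local constant in (11) cannot be lowered even if the global requirement is weakened to the minimax rate at the single function $f_0=0$. The constant in (4) is also exact at other interior functions.

**Proposition 1.** *Let $f_0$ be an interior function with $e_0=0$. There are estimators $\hat f_n$ with $R(\hat f_n,f_0)=o(R_n)$ and $\sup_xL(\hat f_n;x)\le(1+o(1))\rho_n(\gamma\log n,M_0)^r$.*

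**Remarks.** (i) For $f_0=0$ and $a=\gamma$, the exponent in (3) is exact. Let $\delta>0$ be small, and let $\Omega_n$ be any set of measure $n^{-(1-t)\gamma-\delta}$. Take $u=t\gamma\log n$ on $\Omega_n$ and $u=(\gamma+\delta)\log n$ elsewhere. If $\hat f$ is asymptotically minimax and $\epsilon$ is small, then (9) shows that $\hat f^*$ is asymptotically minimax too. Since $\sum_n m(\Omega_n)=\infty$, the sets can be made to cover every point infinitely often. Hence the upper limit in (4) cannot be replaced by a lower limit.

(ii) We do not determine the constant when $D_n$ is of order $n^{-s\beta}$, where the penalty is bounded. Nor do we claim that $M_0$ is exact when $q=\infty$ and $e_0>0$. The second restriction does not affect Theorem 3.

## 5. Unknown smoothness

In this section $r=s$. Fix $\alpha^*>0$ and an integer $K>\alpha^*$. Let $\mathcal C$ consist of all the balls of Section 2 with $\alpha<\alpha^*$ and $k\le K$. Call a ball *dense* if $r<p(1+2\alpha)$. When $r\le2$, every ball is dense.

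An estimator with the global minimax rate on all dense balls in $\mathcal C$ satisfies $R(\hat f_n,0)\le n^{-r\alpha^*/(1+2\alpha^*)+o(1)}$. On each ball in $\mathcal C$ it is therefore subject to Corollary 1 with $M_0=M$ and
$$a=a^*=r\Big(\frac{\alpha^*}{1+2\alpha^*}-\beta\Big).$$
One band attains all these lower bounds. For large $n$, put
$$w_j=2^{-j}n^{-1/(1+2\alpha^*)},\qquad \sigma_j=(nw_j)^{-1/2},\qquad \lambda_j=\sqrt{rj\log2},\qquad j_n=\lfloor\log_2n\rfloor,$$
$$J=\lceil\sqrt{\log\log n}\,\rceil,\qquad \ell=J^{-1}\sqrt{\log n},\qquad \delta_n=e^{-\sqrt{\log n}},\qquad X=[w_0,1-w_0].$$
For $x\in X$, let $P_j$ and $Q_j$ be the projections for $U=[x-w_j,x+w_j]$ and $N=4J$. Following Lepski (1990), let $\hat\jmath$ be the least $j\in\{0,\dots,j_n\}$ such that
$$\sqrt n\|Q_iY\|_2\le\lambda_i+2\ell\qquad\text{for all }j\le i<j_n.\tag{12}$$
The centre of the band is the average
$$\check f(x)=\frac1J\sum_{i=\hat\jmath}^{\hat\jmath+J-1}P_iY(x).$$
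Averaging removes the influence of the few scales at which the bias can exceed the optimal bound. For this reason no optimal kernel is needed.

The width is chosen globally. Let $S_j^2=n\int_X\|Q_jY\|_2^2\,\mathrm dx$, and call a level $j<j_n$ *active* if $S_j^2>d\,m(X)+\delta_n$. Let
$$H=(\log n)^2\max\{\sigma_j:j\text{ is active}\},$$
with $H=0$ if no level is active. Set $\mathcal I(x)=[\check f(x)-H,\check f(x)+H]$ for $x\in X$, and $\mathcal I(x)=\mathbb R$ otherwise.

**Theorem 4.** *Let $\hat f_n$ be arbitrary estimators and let $\hat f_n^*$ be their projections onto this band. For every ball in $\mathcal C$,*
$$\sup_{x\in X}L(\hat f_n^*;x)\le(1+o(1))\rho_n(a^*\log n)^r.\tag{13}$$
*For every dense ball in $\mathcal C$, uniformly over $f$ in the ball,*
$$R(\hat f_n^*,f)\le R(\hat f_n,f)+o(R_n).\tag{14}$$

Every fixed $x\in(0,1)$ belongs to $X$ for large $n$. By (14), the projection retains whatever global adaptivity $\hat f_n$ has on dense balls, in rate or in constant. We make no global claim for the remaining balls.

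## 6. The case of Sobolev balls

Let $\mathcal F$ be the set of periodic functions with $\|f^{(k)}\|_2\le M$, where $k\ge1$ is an integer, and let $r=s=2$. Put $|f|_I=\|f^{(k)}\|_{L^2(I)}$, $p=2$, $\alpha=k$ and $\mu=1$.

Theorem 1 with $f_0=0$ and Theorems 2–4 hold for this class, with the same proofs. The seminorm has the same scaling, satisfies $\omega_I(f,t)\le t^k|f|_I$, and is lower semicontinuous by weak compactness. The upper bounds use only the condition $|f|\le M$. In the lower bound, the perturbation can be taken compactly supported and then made periodic.

Here $\beta=(2k-1)/(4k)$ and $\gamma=1/\{2k(2k+1)\}$. By Taikov (1968), the best constant in the inequality $g(0)^2\le\kappa^2\|g\|_2^{2-1/k}\|g^{(k)}\|_2^{1/k}$ on the line is
$$\kappa^2=\frac{(2k-1)^{-1+1/(2k)}}{\sin(\pi/2k)}.$$
Hence the least maximum pointwise risk of a globally rate-optimal estimator is
$$(1+o(1))\,\frac{M^{1/k}}{\sin(\pi/2k)}\Big(\frac{\log n}{k(4k^2-1)\,n}\Big)^{1-1/(2k)},$$
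and it is attained together with Pinsker's constant.

Pinsker's linear estimator discards all frequencies above a multiple of $n^{1/(2k+1)}$. Its own maximum pointwise risk is thus at least of order $n^{-(2k-1)/(2k+1)}$, and the projection improves this by a power of $n$. When $k<\alpha^*$ and $M$ are unknown, Theorem 4 applied to the estimator of Efromovich and Pinsker (1984) gives Pinsker's constant together with (13).

## 7. A constrained risk inequality and two approximation lemmas

The inequalities of Brown and Low (1996), Cai, Low and Zhao (2007) and Duchi and Ruan (2018) rest on moments of the likelihood ratio. To obtain exact constants we use the Neyman–Pearson lemma instead. This is a version of the two-point argument of Lepski and Spokoiny (1997) and Tsybakov (1998). Let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *Let $\sqrt n\|f_1-f_0\|_2\le v$ and $\Delta=|f_1(x)-f_0(x)|$. If $\mathrm E_{f_1}|\hat f(x)-f_1(x)|^r\le\rho^r$, where $\rho>0$, and if $0<t<\Delta-\rho$, then*
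$$\mathrm E_{f_0}|\hat f(x)-f_0(x)|^s\ge t^s\,\Phi\Big(\Phi^{-1}\Big(1-\frac{\rho^r}{(\Delta-t)^r}\Big)-v\Big).$$

**Proof.** Let $A=\{|\hat f(x)-f_0(x)|\ge t\}$. Markov's inequality gives $\Pr_{f_1}(A^c)\le\rho^r/(\Delta-t)^r$. The Neyman–Pearson lemma gives $\Pr_{f_0}(A)\ge\Phi(\Phi^{-1}(\Pr_{f_1}(A))-v)$. □

Let $\mathcal E(f,I)$ be the uniform distance on $I$ from $f$ to the polynomials of degree less than $k$. The next lemma is of a standard type. Bounds of this kind are used to count rough points in Lepski, Mammen and Spokoiny (1997).

**Lemma 2.** *For bounded $I$ and $0<w\le1/2$,*
$$\mathcal E(f,I)\le Cm(I)^\nu|f|_I,\qquad \int_w^{1-w}\mathcal E(f,[x-w,x+w])^p\,\mathrm dx\le Cw^{\alpha p}|f|^p.\tag{15}$$

**Proof.** Write $\omega(t)=\omega_{[0,1]}(f,t)$. We first recall why $\omega(t)\le Ct^\alpha|f|$. For $t\le1/(4k)$ and $0<v\le t/k$, apply the identity
$$\Delta_t^kf(x)=\sum_{j=1}^k(-1)^j\binom kj\{\Delta^k_{jv}f(x+jt)-\Delta^k_{t+jv}f(x)\}$$
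when $x\le1/2$, and its reflection otherwise. This gives $\omega(t)^\mu\le C\sum_j\{\omega(jv)^\mu+\omega(t+jv)^\mu\}$. Now average over $t/(2k)\le v\le t/k$ and use Hölder's inequality. For larger $t$, use $\omega(t)\le C\omega(t/4)$.

Jackson's inequality, valid for all $p>0$, provides piecewise polynomials $\pi_N$ of degree less than $k$ on $N$ equal cells such that
$$\|f-\pi_N\|_p\le C\sup_{t\le1/N}\omega(t)\le CN^{-\alpha}|f|;$$
see Petrushev and Popov (1987, Chapter 7). Let $[\phi]$ be the $\ell^p$ norm of the sequence of essential suprema of $|\phi|$ over these $N$ cells. Equivalence of norms on polynomials gives
$$[\pi_{2^{i+1}N}-\pi_{2^iN}]\le C(2^iN)^{1/p}\|\pi_{2^{i+1}N}-\pi_{2^iN}\|_p\le C(2^iN)^{-\nu}|f|.$$
Summing the $\mu$th powers over $i\ge0$ yields $[f-\pi_N]\le CN^{-\nu}|f|$. By scaling, for any partition of $I$ into equal cells $I_1,\dots,I_N$,
$$\sum_j\mathcal E(f,I_j)^p\le C(m(I)/N)^{\nu p}|f|_I^p.$$
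The case $N=1$ is the first assertion. For the second, apply this bound to the cells $[y+2wj,y+2w(j+1)]$ contained in $[0,1]$, integrate over $0\le y<2w$, and use $1+\nu p=\alpha p$. □

Lemma 2 implies a compactness property. Suppose that a sequence is bounded in $|\cdot|_I$ and in $L^{p'}(I)$ for some $p'>0$, with $I$ bounded. By (15), it is uniformly bounded and is uniformly approximable by piecewise polynomials on a fixed fine partition. It therefore has a uniformly convergent subsequence.

In particular $\kappa<\infty$. Smooth compactly supported functions show that $\kappa>0$. By rescaling, as in Donoho and Low (1992),
$$|g|_{\mathbb R}\le1,\ \|g\|_2\le b\quad\Longrightarrow\quad\|g\|_\infty\le\kappa b^{2\beta}.\tag{16}$$

The next lemma is the main step in the upper bounds. It shows that (16) nearly holds when only finitely many coefficients of $g$ are controlled. It uses no duality, which is why convexity of $\mathcal F$ is not needed.

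Expansion in Legendre polynomials gives $|P\phi(x)|\le Km(U)^{-1/2}\|\phi\|_{L^2(U)}$ for $x\in U$. Therefore
$$|f(x)-Pf(x)|\le(K+1)\mathcal E(f,U),\qquad \|Qf\|_2\le m(U)^{1/2}\mathcal E(f,U).\tag{17}$$

**Lemma 3.** *Let $b,\tau>0$. There is a $T_0$ with the following property. If $T\ge T_0$, $N\ge T^{1+1/\nu}$ and $U=[-T,T]$, then*
$$|g|_U\le1,\ \|Qg\|_2\le b\quad\Longrightarrow\quad|g(0)-Pg(0)|\le\kappa(b^{2\beta}+\tau).$$

**Proof.** Put $\bar g=g-Pg$. Applying (15) on each cell, we find
$$\|\bar g\|_{L^2(U)}\le b+CT^{1/2}(T/N)^\nu\le b+CT^{-1/2}.$$
By (15) and (17), $Pg$ is within $CT^\nu$ of a polynomial of degree less than $k$, uniformly on $U$. Hence $|(Pg)^{(k)}|\le CT^{\nu-k}$ on $U$. For each fixed $A\le T$, it follows that
$$|\bar g|^\mu_{[-A,A]}\le1+(C_AT^{\nu-k})^\mu.$$

Suppose that the conclusion fails along a sequence with $T\to\infty$. By compactness and a diagonal argument, a subsequence of the functions $\bar g$ converges locally uniformly to some $g_\infty$. Fatou's lemma gives $\|g_\infty\|_2\le b$ and $|g_\infty|_{[-A,A]}\le1$ for all $A$, so that $|g_\infty|_{\mathbb R}\le1$. But $|g_\infty(0)|\ge\kappa(b^{2\beta}+\tau)$, contrary to (16). □

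We use the lemma in the following form. Let $\lambda,h,\rho$ be related by (6), let $U=[x-Th,x+Th]$, and suppose that $|f|_U\le M$. Taking $g(y)=f(x+hy)/(Mh^\nu)$ gives
$$\sqrt n\|Qf\|_2\le b\lambda\quad\Longrightarrow\quad|f(x)-Pf(x)|\le(b^{2\beta}+\tau)\rho.\tag{18}$$
Whatever the size of $Qf$, (15) and (17) give $|f(x)-Pf(x)|\le C_T\rho$.

## 8. Proofs of the main results

Write $\|\cdot\|_{(j)}$ for the $L^j$ norm of a random variable under $f$. For an interval $U\subseteq[0,1]$ containing $x$, put
$$\zeta=PY(x)-Pf(x),\qquad Z=\sqrt n\|QY-Qf\|_2.$$
Then $\zeta$ is a centred normal variable with standard deviation at most $K\{n\,m(U)\}^{-1/2}$. Also $Z^2\sim\chi^2_d$, so that $\Pr(Z>\sqrt d+t)\le e^{-t^2/2}$. By (15) and (17),
$$\|\tilde f(x)-f(x)\|_{(j)}\le C_jn^{-\beta}\qquad\text{for all }j\ge1,\ x\in[0,1],\ f\in\mathcal F.\tag{19}$$

**Proof of Theorem 1.** Choose $M_1<M_0$ and a function $g$ with $\|g\|_2\le1$ and $|g|_{\mathbb R}\le1$ such that
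$$\Gamma=\frac{g(0)M_1^{1-2\beta}(1+\epsilon/2)^\beta}{\kappa M_0^{1-2\beta}}>1.$$
Fix $x\in\Omega$ and write $u=u(x)$ and $v=\sqrt{(2+\epsilon)u}$. Define $h$ by $M_1h^{\nu+1/2}=v/\sqrt n$, and let
$$\psi(y)=M_1h^\nu g((y-x)/h),\quad 0\le y\le1,\qquad f_1=f_0+\psi.$$

We first check that $f_1\in\mathcal F$. We have $|\psi|\le M_1$ and, by (16), $\|\psi\|_\infty\le\kappa M_1h^\nu$. For fixed $t$, therefore, $\|\psi\|_p$ and $|\psi|_{>t}$ tend to zero with $h$, uniformly in $x$. Write $A\oplus B=(A^q+B^q)^{1/q}$, interpreted as the maximum when $q=\infty$. Splitting the seminorm at $t$, in the manner of Brezis and Lieb (1983), gives
$$\limsup_{h\to0}\sup_x\,(\|f_1\|_p+|f_1|)\le\|f_0\|_p+\Big\{|f_0|_{>t}\oplus(M_1^\mu+|f_0|_{<t}^\mu)^{1/\mu}\Big\}.$$
By the definition of $M_0$, the right side is less than $M$ for small $t$. Since $u/n\le1/u_0$, it follows that $f_1\in\mathcal F$ once $u_0$ is large.

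Let $\rho=\rho_n(u,M_0)$. Then $\sqrt n\|\psi\|_2\le v$ and $\psi(x)=\Gamma\rho$. Apply Lemma 1 with $t=(\Gamma-1)\rho/2$. With the constant $z=\Phi^{-1}(1-\{2/(1+\Gamma)\}^r)$, we obtain
$$\mathrm E_{f_0}|\hat f(x)-f_0(x)|^s\ge c\,(u/n)^{s\beta}\,\Phi(z-v).$$
As $u\to\infty$, $\log\Phi(z-v)\sim-(1+\epsilon/2)u$. For large $u_0$ the right side is thus at least $n^{-s\beta}e^{-(1+\epsilon)u}$. Integration over $\Omega$ proves (2). □

**Proof of Theorem 2.** Put $\eta=\epsilon/6$ and $3\tau=1-(1-\eta)^{2\beta}$. Let $T_0$ be given by Lemma 3 with $b=1-\eta$. Take $T\ge\max\{2,T_0,2K^2/(\kappa\tau)^2\}$ and $N=\lceil T^{1+1/\nu}\rceil$. Since $\rho=\kappa\lambda(nh)^{-1/2}$, the standard deviation of $\zeta$ is at most $\tau\rho/(2\lambda)$.

*Local risk.* Note that $n^{-\beta}\le Cu_0^{-\beta}\rho$. If $U\not\subseteq[0,1]$, then (8) follows from (19) for large $u_0$. Otherwise let $A$ be the event (7). Every point of $\mathcal I(x)$ lies within
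$$|\tilde f(x)-f(x)|+\tau\rho+|\zeta|+|f(x)-Pf(x)|1_A\tag{20}$$
of $f(x)$.

If $\sqrt n\|Qf\|_2\le(1-\eta)\lambda$, the last term is at most $(1-2\tau)\rho$ by (18). If not, then $A$ implies $Z\ge\eta\lambda$, and the last term is at most $C_T\rho1\{Z\ge\eta\lambda\}$. Hence
$$\rho^{-1}\|\hat f^*(x)-f(x)\|_{(r)}\le1-\tau+Cu_0^{-\beta}+C\lambda^{-1}+C_T\Pr(Z\ge\eta\lambda)^{1/r}.$$
This is at most one for large $u_0$, which proves (8). The argument uses the bound $|f|_I\le M$ only for $I=U$ and for the interval that defines $\tilde f(x)$.

*Global risk.* Fix $f\in\mathcal F$. Call $x$ *regular* if $U\subseteq[0,1]$ and
$$\mathcal E(f,U)\le c_0Mh^\nu,\qquad c_0=\min\{\eta/\sqrt{2T},\ \kappa\tau/(2K+2)\}.$$
At a regular point, (17) gives $\sqrt n\|Qf\|_2\le\eta\lambda$ and $|f(x)-Pf(x)|\le\tau\rho/2$. Thus $\xi(x)=0$ unless $Z>(1-3\eta)\lambda$ or $|\zeta|>\tau\rho/2$. It follows that
$$\Pr(\xi(x)>0)\le\exp[-\{(1-3\eta)\lambda-\sqrt d\}^2/2]+e^{-u(x)}.$$
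We always have $\xi(x)\le|\tilde f(x)-f(x)|$. By (19) and Hölder's inequality,
$$\mathrm E\xi(x)^s\le C_jn^{-s\beta}\Pr(\xi(x)>0)^{1-1/j}.$$
Since $(1-3\eta)^2>1-\epsilon$, we can choose $j$ and then $u_0$ so that $\mathrm E\xi(x)^s\le n^{-s\beta}e^{-(1-\epsilon)u(x)}$ at every regular point.

At the other points $\mathrm E\xi(x)^s\le Cn^{-s\beta}$, and it remains to bound their measure. Let $\bar h=\sup_xh\le C(\log n/n)^{1/(1+2\nu)}$. The points within $T\bar h$ of an endpoint have measure at most $2T\bar h$.

Consider the remaining irregular points with $2^{-j-1}\bar h<h\le2^{-j}\bar h$, and put $w=2^{-j}T\bar h$. They satisfy $\mathcal E(f,[x-w,x+w])\ge cw^\nu$. By (15) and Markov's inequality, their measure is at most $Cw^{\alpha p-\nu p}=Cw$. Summing over $j\ge0$, we see that the irregular points have measure at most $C\bar h$.

By (1), $n^{-s\beta}\bar h\le C(\log n)^{-s\beta}R_n$. Inequality (9) now follows from (5). □

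**Proof of Theorem 3.** Let $u_n=\log(n^{-s\beta}/D_n)$. Then $u_n\to\infty$ and $u_n\le(\gamma+o(1))\log n$. Fix a small $\epsilon>0$.

If $\sup_xL(\hat f;x)\le\rho_n(u_n/(1+2\epsilon))^r$, then Theorem 1 gives $R(\hat f,0)>D_n$ for large $n$. Therefore $L_n(D_n)\ge\rho_n(u_n/(1+2\epsilon))^r$.

Conversely, choose $\hat f$ with maximum global risk at most $(R_n+D_n)/2$. Apply Theorem 2 with $u=u_n/(1-2\epsilon)$, which is at most $\log n$ for large $n$ because $\gamma<1$. The global risk increases by at most
$$D_ne^{-\epsilon u_n}+C(\log n)^{-s\beta}R_n.$$
The second term is $o(D_n-R_n)$ by assumption. The same is clear for the first term when $D_n\ge2R_n$. When $D_n<2R_n$, it holds because $e^{-\epsilon u_n}=n^{-\epsilon\gamma+o(1)}$. Hence $L_n(D_n)\le\rho_n(u_n/(1-2\epsilon))^r$ for large $n$.

Letting $\epsilon\to0$ proves (10). For (11), take $D_n=\{1+(\log n)^{-s\beta/2}\}R_n$. □

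**Proof of Proposition 1.** Fix $M_1>M_0$. We claim that, for some $t_0>0$,
$$f\in\mathcal F,\quad\|f-f_0\|_2\le2t_0,\quad m(I)\le t_0\quad\Longrightarrow\quad|f-f_0|_I\le M_1.\tag{21}$$
Otherwise there are $f_j\in\mathcal F$ and intervals $I_j$ with $\|f_j-f_0\|_2\to0$, $m(I_j)\to0$ and $|f_j-f_0|_{I_j}>M_1$. By compactness, $f_j\to f_0$ uniformly. Thus $\|f_j\|_p\to\|f_0\|_p$ and $|f_j|_{>t}\to|f_0|_{>t}$ for every $t$. The constraint $f_j\in\mathcal F$ then gives
$$\limsup_{t\to0}\limsup_{j\to\infty}|f_j|_{<t}\le M_0.$$
For large $j$ we have $|f_j-f_0|_{I_j}^\mu\le|f_j|_{<t}^\mu+|f_0|_{<t}^\mu$. Since $e_0=0$, this is a contradiction, and (21) follows.

Fix $\gamma_1\in(\gamma,1)$ and $\epsilon>0$ with $(1-\epsilon)\gamma_1>\gamma$. Construct the band of Theorem 2 from $\mathrm dY-f_0\,\mathrm dt$, with radius $M_1$ and $u=\gamma_1\log n$. Project the zero function onto it, add $f_0$, and call the result $f^\circ$. Let $\hat f_n=f^\circ$ if $\|\tilde f-f_0\|_2\le t_0$, and $\hat f_n=\tilde f$ otherwise.

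By (19), $\Pr_f(\|\tilde f-f\|_2>t_0)$ decreases faster than any power of $n$, uniformly over $\mathcal F$. By (19) and (20), the pointwise errors of $\tilde f$ and $f^\circ$ have bounded moments of all orders. This event is therefore negligible in both risks, and (9) gives $R(\hat f_n,f_0)=o(R_n)$.

If $\|f-f_0\|_2>2t_0$, the local risk at $f$ is $O(n^{-r\beta})$. If $\|f-f_0\|_2\le2t_0$, then (21) and the proof of (8) bound it by $\rho_n(\gamma_1\log n,M_1)^r+O(n^{-r\beta})$. A diagonal choice with $M_1\downarrow M_0$ and $\gamma_1\downarrow\gamma$ completes the proof. □

**Proof of Theorem 4.** Fix a ball in $\mathcal C$. All bounds below hold for large $n$, uniformly in $f$ in the ball and in $x\in X$. Let $\zeta_j$ and $Z_j$ be the noise variables at level $j$. Put
$$\theta_j=\theta_j(x)=\sqrt n\|Q_jf\|_2,\qquad \Theta_j=\int_X\theta_j(x)^2\,\mathrm dx,\qquad v_j=\sqrt n\,w_j^{\alpha+1/2}.$$
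By (15) and (17),
$$\theta_j\le C\sqrt n\,w_j^{\nu+1/2},\qquad\|\theta_j\|_{L^p(X)}\le Cv_j,\qquad\Theta_j\le Cn\,w_j^{1+2\nu+\min(1,2/p)}.\tag{22}$$
The third bound follows from the second when $p\ge2$, and from the first two when $p<2$.

The window at level $j+1$ is a union of cells of level $j$. Hence $P_{j+1}\phi(x)-P_j\phi(x)=P_{j+1}Q_j\phi(x)$, and
$$|P_{j+1}\phi(x)-P_j\phi(x)|\le K\sigma_j\sqrt n\|Q_j\phi\|_2\qquad\text{for }\phi=f\text{ and }\phi=Y.\tag{23}$$

*A good event.* The map $\phi\mapsto(Q_j\phi)_{x\in X}$ from $L^2[0,1]$ to $L^2(X\times[0,1])$ has norm at most $\sqrt{2w_j}$. Gaussian concentration gives $\operatorname{var}S_j\le2w_j$ and $\Pr(|S_j-\mathrm ES_j|>t)\le2e^{-t^2/(4w_j)}$. Moreover, $\mathrm ES_j^2=d\,m(X)+\Theta_j$.

Let $G=G(x)$ be the event that
$$|\zeta_j|\le\sigma_j\log n\quad(j\le j_n+J),\qquad|S_j-(\mathrm ES_j^2)^{1/2}|\le w_0^{1/4}\quad(j<j_n).$$
The probability of $G^c$ decreases faster than any power of $n$. The $2r$th moments of $\check f(x)-f(x)$ and $H$ grow at most polynomially, so $G^c$ may be ignored. On $G$, a level $j<j_n$ is active if $\Theta_j\ge2\delta_n$ and is inactive if $\Theta_j\le\delta_n/2$.

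*Stopping at too fine a level.* Let $j(x)$ be the least $j\ge0$ such that $\theta_i\le\ell$ for all $i\ge j$. By (22), $j(x)\le j_n$. For $i\ge j(x)$, since $\sqrt d\le\ell/2$,
$$\Pr(\hat\jmath=i+1)\le\Pr(Z_i>\lambda_i+\ell)\le2^{-ri/2}e^{-\ell^2/8}.$$
Define $V=1\{\hat\jmath>j(x)\}\,\sigma_{\hat\jmath+J}\log n$. Then
$$\mathrm EV^r\le j_n\big(2^{(J+1)/2}\sigma_0\log n\big)^re^{-\ell^2/8}=o(\sigma_0^r).\tag{24}$$
On $G\cap\{\hat\jmath>j(x)\}$, the noise in each term of $\check f(x)$ is at most $V$.

*Local risk.* Fix $0<\tau<1$. Put $\lambda=(1+\tau)\sqrt{2a^*\log n}$ and define $h$ and $\rho$ by (6). Thus $\rho=(1+\tau)^{2\beta}\rho_n(a^*\log n)$ and $\sigma_0=o(\rho)$.

Let $T\ge\max\{T_0,9K^2/(\kappa\tau)^2\}$, where $T_0$ is given by Lemma 3 with $b=1$. Define $j_1$ by $Th\le w_{j_1}<2Th$. Then $0<j_1<j_n$, and
$$\lambda_{j_1}^2=r\log(w_0/w_{j_1})\sim2a^*\log n.$$
Hence $\lambda_{j_1}+2\ell\le(1-\tau/3)\lambda$. For $i\ge j_1+J$, (22) gives $\theta_i\le C_T\lambda2^{-J/2}\le\ell$, so that $j(x)\le j_1+J$. Put $\zeta^*=\max_{j_1\le i\le j_1+2J}|\zeta_i|$. Then
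$$\|\zeta^*\|_{(r)}\le C2^J\sigma_{j_1}\le C2^J\rho/\lambda=o(\rho).$$

Consider first a term $P_iY(x)$ of the average with $i\le j_1$. The tests (12) accept at levels $i,\dots,j_1$. By (23),
$$|P_iY(x)-P_{j_1}Y(x)|\le3K\lambda\sigma_{j_1}\le\tau\rho.$$
Since $N=4J\to\infty$, (18) applies at level $j_1$, with $w_{j_1}/h$ in place of $T$. If $\theta_{j_1}\le\lambda$, the bias at this level is at most $(1+\tau)\rho$. If $\theta_{j_1}>\lambda$, acceptance implies $Z_{j_1}\ge\tau\lambda/3$, and the bias is at most $C_T\rho$.

For $i>j_1$, (15) and (17) bound the bias by $C_T\rho2^{-(i-j_1)\nu}$. These biases together contribute at most $C_T\rho/J$ to the average. On $G$ we therefore have
$$|\check f(x)-f(x)|\le(1+2\tau)\rho+C_T\rho\big(J^{-1}+1\{Z_{j_1}\ge\tau\lambda/3\}\big)+\zeta^*+V.$$
Since $d=o(\lambda^2)$, every term after the first is $o(\rho)$ in the norm $\|\cdot\|_{(r)}$.

On $G$, an active level has $\Theta_j>\delta_n/2$. By (22), it then has $\sigma_j\le n^{-\beta-c}$ for some $c>0$. Thus $H=o(\rho)$ on $G$. As $|\hat f_n^*(x)-\check f(x)|\le H$ and $\tau$ is arbitrary, (13) follows.

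*Global risk.* Put $\bar\theta_i=\min(\theta_i,1)$. Since $P_if(x)\to f(x)$ as $i\to\infty$, (23) shows that the bias at every level from $j(x)$ onwards is at most
$$B(x)=K\sum_{i\ge j(x)}\sigma_i\theta_i\le K\ell\sum_{i\ge0}\sigma_i\bar\theta_i.$$
For $\hat\jmath\le i<j(x)$, (12) and (23) give $|P_iY(x)-P_{j(x)}Y(x)|\le C\sigma_{j(x)}\sqrt{\log n}$. Hence, on $G$,
$$|\check f(x)-f(x)|\le B(x)+C2^{J/2}\sigma_{j(x)}\log n+V.$$
Either $j(x)=0$ or $\bar\theta_{j(x)-1}=1$. It follows that
$$|\check f(x)-f(x)|\le(\log n)^{3/2}\Big(\sigma_0+\sum_{i\ge0}\sigma_i\bar\theta_i\Big)+V.$$

By (22), every level with $\Theta_i\ge2\delta_n$ is below $j_n$, and so is active on $G$. Since $\sigma_i$ increases geometrically, these levels contribute at most $H$ to the last bound. With $\Lambda=\{i:\Theta_i<2\delta_n\}$, we obtain on $G$
$$\xi(x)\le(\log n)^{3/2}\Big(\sigma_0+\sum_{i\in\Lambda}\sigma_i\bar\theta_i(x)\Big)+V.\tag{25}$$

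Let $c_1=\min(1,p/r)$ and $c_2=\min(1/2,1/r)$. Since $0\le\bar\theta_i\le1$, (22) and the definition of $\Lambda$ give
$$\|\bar\theta_i\|_{L^r(X)}\le C\min(v_i^{c_1},\delta_n^{c_2}),\qquad i\in\Lambda.$$
Also $\sigma_i=n^{-\alpha/(1+2\alpha)}v_i^{-1/(1+2\alpha)}$, and $c_1>1/(1+2\alpha)$ because the ball is dense. Split the sum at the level where $v_i^{c_1}$ falls below $\delta_n^{c_2}$. Both parts are geometric series, and so, for some $c_3>0$,
$$\sum_{i\in\Lambda}\sigma_i\|\bar\theta_i\|_{L^r(X)}\le C\delta_n^{c_3}n^{-\alpha/(1+2\alpha)}.$$

Now $\sigma_0=n^{-\alpha^*/(1+2\alpha^*)}$ with $\alpha^*>\alpha$, and $\delta_n$ decreases faster than any power of $\log n$. By (24), (25) and Minkowski's inequality,
$$\int_0^1\mathrm E\xi(x)^r\,\mathrm dx=o\big(n^{-r\alpha/(1+2\alpha)}\big)=o(R_n).$$
In view of (5), this proves (14). □

## References

Brezis, H. and Lieb, E. (1983) A relation between pointwise convergence of functions and convergence of functionals. *Proc. Amer. Math. Soc.*, **88**, 486–490.

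Brown, L.D. and Low, M.G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

Cai, T.T. (1999) Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, **27**, 898–924.

Cai, T.T. (2003) Rates of convergence and adaptation over Besov spaces under pointwise risk. *Statist. Sinica*, **13**, 881–902.

Cai, T.T. (2012) Minimax and adaptive inference in nonparametric function estimation. *Statist. Sci.*, **27**, 31–50.

Cai, T.T. and Low, M.G. (2005) Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.*, **33**, 184–213.

Cai, T.T., Low, M.G. and Zhao, L.H. (2007) Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, **13**, 1–19.

Delyon, B. and Juditsky, A. (1996) On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, **3**, 215–228.

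Donoho, D.L. and Low, M.G. (1992) Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.*, **20**, 944–970.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995) Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B*, **57**, 301–369.

Duchi, J.C. and Ruan, F. (2018) A constrained risk inequality for general losses. arXiv:1804.08116.

Efromovich, S.Y. and Pinsker, M.S. (1984) An adaptive algorithm of nonparametric filtering. *Autom. Remote Control*, **11**, 58–65.

Efron, B. and Morris, C. (1971) Limiting the risk of Bayes and empirical Bayes estimators. Part I: The Bayes case. *J. Amer. Statist. Assoc.*, **66**, 807–815.

Klemelä, J. and Tsybakov, A.B. (2001) Sharp adaptive estimation of linear functionals. *Ann. Statist.*, **29**, 1567–1600.

Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

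Lepski, O.V. and Spokoiny, V.G. (1997) Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.*, **25**, 2512–2546.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997) Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, **25**, 929–947.

Petrushev, P.P. and Popov, V.A. (1987) *Rational Approximation of Real Functions*. Cambridge: Cambridge University Press.

Pinsker, M.S. (1980) Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission*, **16**, 120–133.

Taikov, L.V. (1968) Kolmogorov-type inequalities and the best formulas for numerical differentiation. *Math. Notes*, **4**, 631–634.

Tsybakov, A.B. (1998) Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.*, **26**, 2420–2469.

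Zhang, C.-H. (2005) General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.*, **33**, 54–100.
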